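# A Dichotomy for Perception Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker has finitely many types, each bearing an additive, continuous, nonconstant cost from an observer's posterior belief. What this cost implies for behavior depends on whether it has a weighted potential. If it does, then continuous demand that is pinned down by equilibrium obeys a weighted Slutsky symmetry. If it does not, which is the generic case, then on a small box of prices every continuous demand function is approximated in all equilibria of some game with noisy observation. In the latter case, if the types also have distinct, nontrivial material preferences, a platform that knows the preferences and the prior can commit to a mechanism that produces any given incentive-compatible outcome, with probability arbitrarily close to one, in every equilibrium.

## 1 Introduction

People who know they are watched choose with an eye to what the watcher will infer. Gradwohl and Smorodinsky (2017) model this as a *perception game*, in which a decision maker (DM) cares about the belief that a passive observer, Big Brother (BB), forms about his type. Since that belief depends on what all the types do, choice becomes a fixed-point problem. What does such a concern imply for observed choices? Can it be relied upon to keep a secret? We ask these questions for a fixed privacy preference, across all the ways in which choices might be observed. A variant of their leading example shows what is at stake.

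**Example 1.** *Alice is equally likely to lean left ($\ell$) or right ($r$), and reads one of two blogs. The blog that matches her views is worth 1 and the other is worth 0. If BB assigns probability $\mu$ to $\ell$, she bears a cost of $K|2\mu-1|$, where $K>1$ may be enormous. A platform collects messages from Alice, serves her a blog, and passes a signal to BB according to a known rule. Can it make sure that BB learns her views?*

When BB simply sees the blog, separation is an equilibrium. But so is pooling, which both types strictly prefer. The platform has only one unit of utility to offer against a cost of $K$, so one would expect some nearly pooling equilibrium to survive whatever it does.

This expectation is wrong. For every $K$ there is a finite mechanism, without money, in which every equilibrium exposes Alice with probability at least $0.99$. Yet there is another cost, equal to Alice's at $\mu=0,\frac12,1$, for which no mechanism does so (Example 2). What separates the two costs is that the second has a *potential*: up to weights, the costs of the different types are the partial derivatives of a single function.

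**Our contribution.** We study additive privacy costs that are continuous and nonconstant for each of finitely many types. The main result, Theorem 1, is a dichotomy for all such costs.

- With a potential, any continuous demand that is approximated in all equilibria has symmetric cross-price effects, once it is aggregated across types with the right weights.
- Without a potential there is no restriction at all on a sufficiently small box of prices. Keeping the cost and the prior fixed, *every* continuous demand function is approximated in all equilibria of some game with noisy observation.

The second case is open and dense. It includes every cost that is common to all types, such as any distance of the posterior from the prior.

The reason is that, without a potential, the externalities among one person's types can be wired into an arbitrary circuit. The circuit reads the equilibrium strategy and feeds the result back into the DM's incentives. Its strength does not deteriorate with its complexity.

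The same construction settles virtual full implementation for these costs, when the types have distinct, nontrivial material preferences (Theorem 2). Whatever occurs in *some* equilibrium of some mechanism can be made to occur, with probability $1-\varepsilon$, in *every* equilibrium of another. No second agent, transfer or privacy-indifferent type is used. In contrast, under a potential with positive weights, every mechanism has an equilibrium that attains the DM's weighted commitment payoff (Proposition 3).

**Related literature.** Gradwohl and Smorodinsky (2017) assume that actions are observed perfectly. They characterize full pooling, and give conditions under which separation is the unique equilibrium when almost everyone is indifferent to privacy. Chen, Sheffet and Vadhan (2014) study privacy costs that come from proper scoring rules, which fall on the potential side of our dichotomy. Cummings, Ligett, Pai and Roth (2015) show that adding noise can increase what an observer learns in equilibrium.

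The closest predecessor of Theorem 1 is Cummings, Echenique and Wierman (2016), who rationalize any choice data by a suitable privacy preference. They vary the preference, and their observer draws revealed-preference inferences. We fix the preference, require Bayesian equilibrium, vary the environment, and identify exactly the preferences for which anything goes. Bénabou and Tirole (2006) show that image concerns can reverse the effect of a price. The form of our statement follows the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974), and the notion of a weighted potential follows Monderer and Shapley (1996).

Rivera Mora (2024) proves a revelation principle for belief-dependent preferences, which concerns what some equilibrium can achieve. Gradwohl (2013) studies full implementation with several privacy-concerned agents. Our proof of Theorem 2 takes from Abreu and Matsushima (1992) the use of separating lotteries and the idea of slicing the outcome and targeting the first false report. Concentrating scarce enforcement by priority also appears in Kleiman and Kilmer (2009). Circuits built from mixed strategies are familiar from Daskalakis, Goldberg and Papadimitriou (2009). There the interactions between players are chosen freely, whereas here they must all come from one given cost and Bayes' rule.

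**Organization.** Section 2 presents the model and potentials. Section 3 develops the circuits. Section 4 contains the results on demand, pooling and welfare, and Section 5 concludes. Two proofs are in the Appendix.

## 2 Noisy Perception Games

Fix a finite set $T$ of at least two types, a prior $\beta\in\Delta(T)$ with full support, and a *privacy cost* $w=(w_t)_{t\in T}$, where $w_t:\Delta(T)\to\mathbb R$. The following is maintained throughout.

**Assumption 1.** *Each $w_t$ is continuous and nonconstant.*

A *noisy perception game* consists of

- a finite set $M$ of actions and a finite set $S$ of signals;
- a distribution $q(\cdot\mid m)\in\Delta(S)$ for each action; and
- a material utility $v:T\times M\to\mathbb R$.

BB sees only the signal. Given a perception $\tau_t:S\to\Delta(T)$, the payoff of type $t$ from action $m$ is
$$U_t(m)=v(t,m)-\sum_s q(s\mid m)\,w_t(\tau_t(s)).$$
When the signal is the action, this is the additive model of Gradwohl and Smorodinsky.

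### 2.1 Equilibrium

A strategy $\sigma=(\sigma_t)_{t\in T}$ gives each signal a *mass vector* $z^s(\sigma)\in\mathbb R^T_+$, with coordinates $\beta(t)\sum_m\sigma_t(m)q(s\mid m)$. Write $|z|$ for the sum of the coordinates of $z$. A pair $(\sigma,\tau)$ is an *equilibrium* if each $\sigma_t$ is supported on maximizers of $U_t$, and $\tau_t(s)=z^s/|z^s|$ whenever $z^s\ne0$. Perceptions at other signals are unrestricted.

**Remark 1.** Perturb a game by mixing each $q(\cdot\mid m)$ with a little uniform noise. Then payoffs are continuous in $\sigma$, and Kakutani's theorem gives an equilibrium. If the noise vanishes and the material utilities converge, every limit point of equilibria is an equilibrium of the limit game. Indeed, the best-reply inequalities pass to the limit, and so does Bayes' rule wherever $z^s\neq0$. In particular, equilibria always exist.

### 2.2 Potentials

Extend $w_t$ to nonzero mass vectors by $w_t(z)=w_t(z/|z|)$. Let $Z=(0,\infty)^T$, and let $e_t$ be the $t$-th unit vector.

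**Definition 1.** *A* potential *for $w$, with weights $\lambda\in\mathbb R^T\setminus\{0\}$, is a $C^1$ function $\Phi:Z\to\mathbb R$ such that $\partial\Phi/\partial z_t=\lambda_tw_t$ for every $t$.*

**Remark 2.** A continuous nonconstant $w_t$ depends on every coordinate of $z$. For if it did not depend on $z_{t'}$, then $w_t(z)=\lim_{a\to\infty}w_t(z+ae_{t'})=w_t(e_{t'})$ for all $z\in Z$. Hence no weight is zero: if $\lambda_{t'}=0\ne\lambda_t$, then neither $\Phi$ nor $w_t$ would depend on $z_{t'}$. The weights may have different signs.

Suppose, for instance, that BB announces a belief and the DM pays him according to a continuous proper scoring rule $w$. Then $\Phi(z)=\max_\mu\sum_tz_tw_t(\mu)$ is a potential with unit weights (see Savage, 1971). Such costs are exceptional.

**Proposition 1.** *The costs with no potential form an open and dense set in the uniform norm. They include:*

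*(a) every cost of the form $w_t=a_tc$, with $c$ nonconstant and all $a_t\neq0$;*

*(b) when $|T|\ge3$, every cost satisfying Assumption 1 of the form $w_t(\mu)=g_t(\mu(t))$, with $g_t$ continuously differentiable on $(0,1)$.*

The proof is in Appendix A. Part (a) covers Example 1, and any DM who dislikes a common measure of leakage with type-dependent intensity. Part (b) covers a DM who cares only about the probability assigned to his true type.

## 3 Perception and Computation

Adding a constant to $w_t$ affects neither equilibria nor the existence of a potential. In this section, and wherever it is applied, we normalize $w_t(e_t)=0$.

### 3.1 Devices

A *device* is a fragment of a game. It has a finite set $I$ of *variables*. Each variable $i$ has an owner $t_i\in T$ and is either a *port* or *internal*. The device specifies numbers $b_i\in\mathbb R$ and $\kappa_i\ge0$, with $\kappa_i=0$ for ports. It also specifies finitely many signals $s$, each with an affine map
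$$z^s(x)=z^s(0)+\sum_{i\in I}c^s_ix_ie_{t_i}$$
from the cube $[-1,1]^I$ into $Z$. The *force* on variable $i$ is
$$F_i(x)=b_i-\kappa_ix_i-\sum_sc_i^s\,w_{t_i}(z^s(x)).$$
The *size* of the device is $\sum_i(|b_i|+\kappa_i)+\sum_s\max_x|z^s(x)|$.

Multiplying all $b_i$, $\kappa_i$ and $z^s$ by a positive number multiplies the forces and the size by that number. Devices that share variables can be joined by adding their $b_i$ and $\kappa_i$ and keeping all their signals distinct. Forces then add, and the size is at most the sum of the sizes.

A device of size less than $\delta\min_t\beta(t)$ can be *run* in an event of probability $\delta$, as follows. Type $t$ chooses a level $\xi_i$ for each variable he owns. Ports have levels $\pm1$, and internal variables have levels in a uniform grid from $-1$ to $1$ with mesh $\zeta$. He receives material utility
$$\frac1{\beta(t)}\sum_{i:\,t_i=t}\Big(b_i\xi_i-\tfrac12\kappa_i\xi_i^2\Big)\tag{1}$$
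and sends signal $s$ with probability $z_t^s(\xi)/\beta(t)$, which depends only on his own levels. The rest of the probability $\delta$ goes to a signal that only he sends, and which therefore costs him nothing.

Let $x_i$ be the mean of $\xi_i$ under the owner's strategy. Signal $s$ then has mass vector $z^s(x)$. So, up to a term that does not depend on his levels, the device contributes
$$\frac1{\beta(t)}\sum_{i:\,t_i=t}\Big[\big(F_i(x)+\kappa_ix_i\big)\xi_i-\tfrac12\kappa_i\xi_i^2\Big]\tag{2}$$
to the payoff of type $t$. In particular, moving a port from $-1$ to $1$ gains $2F_i(x)/\beta(t)$.

Call $x$ an *$\eta$-rest point* if, for every internal $i$,
$$F_i(x)>\eta\ \Rightarrow\ x_i=1\qquad\text{and}\qquad F_i(x)<-\eta\ \Rightarrow\ x_i=-1.$$
A *rest point* is a $0$-rest point.

**Lemma 1.** *(a) If the internal variables enter payoffs only through (2), then in every equilibrium $x$ is an $\eta$-rest point for $\eta=\zeta\max_i\kappa_i/2$.*

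*(b) A relatively open subset of the cube that contains all rest points contains all $\eta$-rest points for some $\eta>0$.*

**Proof.** (a) If $x_i<1$, some level $\xi_i\le x_i$ is played. Raising it by $\zeta$ increases the bracket in (2) by at least $\zeta(F_i(x)-\kappa_i\zeta/2)$, so $F_i(x)\le\kappa_i\zeta/2$. The case $x_i>-1$ is symmetric. (b) The cube is compact, and every limit of $\eta$-rest points as $\eta\to0$ is a rest point. ∎

All the guarantees below are open conditions on $x$. By Lemma 1 they hold in equilibrium once the mesh is fine enough.

### 3.2 Relays and switches

The key fact is that any pattern of linear influence among the variables can be produced, including influence that runs in one direction only.

**Proposition 2.** *Suppose $w$ has no potential. Let $P$ be a finite set of variables with arbitrary owners, let $G:\mathbb R^P\to\mathbb R^P$ be affine, and let $\eta>0$. There is a device with ports $P$ such that $|F_i(x)-G_i(x_P)|<\eta$ for all $i\in P$ at every rest point.*

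The proof is in Appendix B. The intuition is that two variables which feed the same signal influence each other, and a potential says that these influences are reciprocal. Without a potential, some closed chain of types transmits influence differently in its two directions. Cancelling the reciprocal part leaves a one-way connection.

Using Proposition 2, fix for each type a *relay*. This is a device with an input port $i$ and an output port $i'$, both owned by that type, such that at every rest point
$$|F_i(x)|<1\qquad\text{and}\qquad|F_{i'}(x)-5x_i|<1.\tag{3}$$
Let $C$ be one plus the largest size of these relays.

Proposition 2 gives no control on size, and a large device must be scaled down, and so weakened, before it can be run. The next lemma removes this obstacle.

**Lemma 2.** *Suppose $w$ has no potential. Let $P$ be a finite set of variables, let $y\in P$, let $K_+,K_-\subseteq[-1,1]^P$ be disjoint closed sets, and let $\eta>0$. There is a device with ports $P$ and size at most $C$ such that, at every rest point,*

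- *$F_y(x)>1$ if $x_P\in K_+$, and $F_y(x)<-1$ if $x_P\in K_-$;*
- *$|F_i(x)|<\eta$ for all $i\in P\setminus\{y\}$.*

We call this device a *switch* with output $y$, and call its forces on $P\setminus\{y\}$ *stray forces*. The idea is to do the computation at a negligible scale and then amplify its one-bit answer.

**Proof.** Write $[a]=\max\{-1,\min\{1,a\}\}$. Finite sums $g=\sum_ja_j[\psi_j]$ with $\psi_j$ affine are uniformly dense in the continuous functions on a cube (Cybenko, 1989). Choose one with $g>3$ on $K_+$ and $g<-3$ on $K_-$.

Introduce new variables $u_j$ and $y_0$ with the same owner as $y$. Apply Proposition 2 with target force $0$ on $P$, $\psi_j(x_P)-x_{u_j}$ on $u_j$, and $\sum_ja_jx_{u_j}$ on $y_0$, and with error $\eta_0<1/(1+\sum_j|a_j|)$. Declare the $u_j$ internal and call the result $D_0$.

At a rest point of $D_0$ we have $|x_{u_j}-[\psi_j(x_P)]|\le\eta_0$. Otherwise the force on $u_j$ would point strictly towards $[\psi_j(x_P)]$. So the force on $y_0$ exceeds $2$ on $K_+$ and is below $-2$ on $K_-$, while the forces on $P$ are less than $1$ in absolute value.

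Now scale $D_0$ by $2^{-n}$. Add variables $y_1,\dots,y_{n-1}$ with the same owner as $y$, and put $y_n=y$. For $0\le j<n$, attach a relay from $y_j$ to $y_{j+1}$, scaled by $2^{j-n}$. Declare $y_0,\dots,y_{n-1}$ internal.

Consider a rest point with $x_P\in K_+$. The force on $y_0$ exceeds $2\cdot2^{-n}-2^{-n}>0$, so $x_{y_0}=1$. If $x_{y_{j-1}}=1$ and $j<n$, the force on $y_j$ exceeds $4\cdot2^{j-1-n}-2^{j-n}>0$, so $x_{y_j}=1$. Finally, the force on $y$ exceeds $2-2^{-n}>1$. The case of $K_-$ is symmetric.

The stray forces are below $2^{-n}$, and the size is at most $C-1+2^{-n}\,\mathrm{size}(D_0)$. Take $n$ large. ∎

## 4 Potentials and Privacy

### 4.1 Privacy and demand

A *market* with $L$ goods is a noisy perception game in which each action $m$ includes the purchase of a bundle $g(m)\in\{0,1\}^L$. An action may include other choices as well. At publicly known prices $p$, material utility is $v(t,m)-p\cdot g(m)$. Neither $v$ nor $q$ depends on $p$. The demand of type $t$ is $d_t(\sigma)=\sum_m\sigma_t(m)g(m)$.

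**Definition 2.** *A profile $f=(f_t)_{t\in T}$ of continuous functions $f_t:[0,\bar p]^L\to[0,1]^L$ is* attainable *if for every $\varepsilon>0$ there is a market in which, at every $p\in[0,\bar p]^L$, every equilibrium satisfies $\|d_t(\sigma)-f_t(p)\|_\infty\le\varepsilon$ for all $t$.*

**Theorem 1.** *Fix a prior $\beta$ with full support and a cost $w$ satisfying Assumption 1.*

*(i) If $w$ has a potential with weights $\lambda$, then for every attainable $f$ the vector field $\sum_t\lambda_t\beta(t)f_t$ is a gradient.*

*(ii) If $w$ has no potential, then for every $L$ there is $\bar p>0$ such that every continuous profile $f$ on $[0,\bar p]^L$ is attainable.*

For $L\ge2$ the two conclusions exclude each other: let one type have demand $(p_2/\bar p,0,\dots,0)$ and let the others demand nothing. So anything goes if and only if there is no potential.

The intuition for (i) is that best replies climb a function built from the potential, and one cannot climb all the way around a loop of prices. Types with negative weight descend instead, so we let them adjust backwards in time. This is an elementary relative of the critical-point arguments for indefinite functionals of Conley and Zehnder (1983). For (ii), a circuit infers the prices from the force needed to keep the DM indifferent, and pushes back whenever demand is off target.

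**Proof of (i).** Put $\omega_t=\lambda_t\beta(t)$, scale $\Phi$ so that $\sum_t|\omega_t|=1$, and let $\bar f=\sum_t\omega_tf_t$. Fix $\varepsilon$ and a market as in Definition 2. By Remark 1 and compactness, we can add uniform noise so slight that all equilibrium demands, at all prices, remain at distance less than $2\varepsilon$ from $f$. All mass vectors now lie in $Z$. Define
$$\Psi(\sigma,p)=\sum_t\omega_t\sum_m\sigma_t(m)\big(v(t,m)-p\cdot g(m)\big)-\sum_s\Phi(z^s(\sigma)).$$
This function is $C^1$, and
$$\frac{\partial\Psi}{\partial\sigma_t(m)}=\omega_tU_t(m),\qquad\nabla_p\Psi=-\sum_t\omega_td_t(\sigma).\tag{4}$$

The regret $R(\sigma,p)=\sum_t|\omega_t|\big(\max_mU_t(m)-\sigma_t\cdot U_t\big)$ is continuous and vanishes only at equilibria. It is therefore bounded away from zero on the compact set where some demand is at distance at least $2\varepsilon$ from $f$. So for some $c>0$,
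$$\|d_t(\sigma)-f_t(p)\|_\infty\le2\varepsilon+cR(\sigma,p)\qquad\text{for all }t,\sigma,p.\tag{5}$$

Take a closed polygonal curve of prices whose $\ell_1$-length is $\rho$. Place $n$ equally spaced points $p^j$ on it, with $j$ read modulo $n$. Let $\gamma=c\rho/n$, with $n$ large enough that $\gamma\le1$. Write $\mathrm{BR}_t$ for the set of mixed best replies. Kakutani's theorem, applied to $n$-tuples of strategies, gives $(\sigma^j)$ such that
$$\begin{aligned}
\sigma_t^{j}&\in(1-\gamma)\sigma_t^{j-1}+\gamma\,\mathrm{BR}_t(\sigma^{j-1},p^{j-1})&&\text{if }\omega_t>0,\\
\sigma_t^{j}&\in(1-\gamma)\sigma_t^{j+1}+\gamma\,\mathrm{BR}_t(\sigma^{j+1},p^{j+1})&&\text{if }\omega_t<0.
\end{aligned}$$

Consecutive points $(\sigma^j,p^j)$ are $O(1/n)$ apart. Use the superscript $j$ for evaluation at these points. If $\omega_t>0$, then $\omega_tU^j_t\cdot(\sigma_t^{j+1}-\sigma_t^j)$ equals $\gamma$ times the $t$-th term of $R^j$. If $\omega_t<0$, the same holds with $U_t^{j+1}$ and $R^{j+1}$. By (4) and uniform continuity, and then by (5),
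$$\begin{aligned}
\Psi^{j+1}-\Psi^j&=\gamma R^j-\sum_t\omega_td_t(\sigma^j)\cdot(p^{j+1}-p^j)+o(1/n)\\
&\ge-\bar f(p^j)\cdot(p^{j+1}-p^j)-2\varepsilon\rho/n+o(1/n),
\end{aligned}$$
uniformly in $j$. The left side sums to zero. Letting $n\to\infty$ gives $\oint\bar f\cdot dp\ge-2\varepsilon\rho$. Since $\varepsilon$ and the orientation are arbitrary, the integral vanishes on every such curve. Hence $\bar f$ is a gradient. ∎

**Proof of (ii).** Let $\bar p=\min_t\beta(t)/(4|T|LC)$. Fix $f$ and $\varepsilon<\frac12$. Changing $f$ by at most $\varepsilon$, assume that its coordinates lie in $[\varepsilon,1-\varepsilon]$. Extend $f$ to $\mathbb R^L$ by projecting onto the box. The extension is uniformly continuous.

*The device.* For each pair $i=(t,l)$ of a type and a good, create ports $u_i$ and $y_i$ owned by $t$, and a relay from $y_i$ to $u_i$. Type $t$ will buy good $l$ exactly when the level of $u_i$ is $1$, so his demand for it is $d_i=(1+x_{u_i})/2$.

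Let $D_1$ be the union of these relays, $F^1$ its force, and $P$ the set of all its variables, including the internal ones. For $x\in[-1,1]^P$ define the price estimate $\hat p_t(x)\in\mathbb R^L$ by
$$\hat p_{t,l}(x)=2\bar p\,F^1_{u_{t,l}}(x)/\beta(t).$$
For each $i=(t,l)$, attach a switch, scaled by $2$, with ports $P$, output $y_i$, and
$$K^i_\pm=\big\{x:\ \pm\big(f_i(\hat p_t(x))-d_i\big)\ge\varepsilon\big\}.$$
Choose the switches so that the stray forces on any one variable total less than $\eta<1$, where $\eta$ is fixed below. Call the union $D$, with ports $u_i$ and $y_i$ and force $F$. Its size is at most $3|T|LC$.

*The market.* Run $\bar pD$ with $\delta=1$. Each type has his own set of actions, namely his vectors of levels, with material utility (1). Give him so low a material utility from the other types' actions that he never takes them.

The switches disturb the internal variables of $D_1$ by less than $\eta$. Choose $\eta$ small, and then the mesh fine. By Lemma 1, the guarantees of the switches, and then those of the relays, hold in every equilibrium at every price.

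*The equilibria.* Consider an equilibrium at $p$. By (2), the gain to type $t$ from buying good $l$ is
$$2\bar p\,F_{u_i}(x)/\beta(t)-p_l.\tag{6}$$
Suppose $x_P\in K_+^i$. Then $F_{y_i}(x)>2-1-\eta>0$, so $x_{y_i}=1$. By (3), $F_{u_i}(x)>4-\eta$, so (6) is positive and $d_i=1$. This contradicts $x_P\in K^i_+$. Likewise, $x_P\in K_-^i$ gives $d_i=0$, again a contradiction.

Therefore $|d_i-f_i(\hat p_t(x))|<\varepsilon$ for every $i$. In particular $0<d_i<1$, so (6) is zero. It follows that $\|\hat p_t(x)-p\|_\infty<2\bar p\eta/\beta(t)$. For small $\eta$, uniform continuity gives $|d_i-f_i(p)|<2\varepsilon$. Demand is thus within $3\varepsilon$ of the original $f$. ∎

### 4.2 Privacy and pooling

In Theorem 1 the material utility could be chosen freely. We now fix it. Let $A$ be a finite set of alternatives, with utility $v:T\times A\to\mathbb R$.

**Assumption 2.** *Each $v(t,\cdot)$ is nonconstant, and no two types have the same preferences over lotteries on $A$.*

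This holds, for example, if the types have unique and distinct favorite alternatives.

A *mechanism* has finitely many messages, and assigns to each a lottery over an alternative and one of finitely many signals. BB sees only the signal, so a mechanism defines a noisy perception game.

An *outcome* is a profile $\pi=(\pi_t)$ with $\pi_t\in\Delta(A\times S)$ for some finite $S$. Discard signals of probability zero, and let $\mu_s$ be the posterior at $s$. The outcome is *incentive compatible* if
$$\mathbb E_{\pi_t}\big[v(t,a)-w_t(\mu_s)\big]\ \ge\ \mathbb E_{\pi_{t'}}\big[v(t,a)-w_t(\mu_s)\big]\qquad\text{for all }t,t'.$$
Every equilibrium outcome of every mechanism is incentive compatible, since one type can imitate another.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $w$ has no potential. For every incentive-compatible outcome $\pi$ and every $\varepsilon\in(0,1)$, there is a mechanism in all of whose equilibria the following holds for each type $t$. With probability $1-\varepsilon$, the pair $(a,s)$ is drawn from $\pi_t$, BB observes $s$ and an independent label, and his belief is $\mu_s$.*

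The idea is to cut the outcome into $N$ slices, each with its own report. Material incentives are too weak to keep all the reports honest, but strong enough to keep any one slice honest. The DM himself names that slice, and switches make him name the first slice in which some type lies. Naming a slice takes $\log_2N$ bits and puts only $O(1/N)$ utility at stake. So the switches need total size $O(\log N/N)$.

**Proof.** *Constants.* Let $\bar v_t\in\mathbb R^A$ be $v(t,\cdot)$ minus its average, normalized to Euclidean length one. These vectors are distinct by Assumption 2. Let $\nu_t$ be the uniform lottery plus a small common multiple of $\bar v_t$. By the Cauchy–Schwarz inequality, there is $\Delta>0$ with $v(t,\nu_t)-v(t,\nu_{t'})\ge\Delta$ for all $t'\ne t$.

Let $B$ bound, for every $t$, the difference between any two values of $v(t,a)-w_t(\mu)$. Choose $\alpha,\delta>0$ with
$$2\alpha+\delta=\varepsilon\qquad\text{and}\qquad\delta B<\alpha\Delta/2.$$
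By continuity there is $\theta\in(0,1)$ with the following property. If each type $t$ draws from a mixture of the lotteries $\pi_{t'}$ with weight above $1-\theta$ on $\pi_t$, then the resulting posteriors $\mu'_s$ satisfy
$$|w_t(\mu_s')-w_t(\mu_s)|\le\alpha\Delta/4\qquad\text{for all }t,s.\tag{7}$$
Fix $\eta<\frac12$ with $0<4B\eta/\min_t\beta(t)<\alpha\Delta/2$. Let $N=2^n$ be large, with $2B/N<\alpha\Delta/2$. Identify the labels $k=1,\dots,N$ with the strings in $\{-1,1\}^n$.

*The device.* Type $t$ owns ports $u_{t,1},\dots,u_{t,N}$ and $y_{t,1},\dots,y_{t,n}$. Let
$$E_k=\Big\{x:\ x_{u_{t,k'}}=1\text{ for all }t\text{ and all }k'<k,\ \text{ and }\ \min_tx_{u_{t,k}}\le1-2\theta\Big\}.$$
These sets are closed and pairwise disjoint. For each $(t,j)$ take a switch with output $y_{t,j}$, where $K_\pm$ is the union of the sets $E_k$ for which the $j$-th digit of $k$ is $\pm1$. Choose the switches so that the stray forces on any port total less than $\eta$. Let $D$ be their union, scaled by $2B/N$. Its size is at most $2B|T|Cn/N$.

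*The mechanism.* A message consists of a main report $m_0\in T$, reports $m_1,\dots,m_N\in T$, and levels for the ports $y_{m_0,j}$ and for the internal variables owned by $m_0$. The levels of the $y_{m_0,j}$ spell a label, the *named* label. The level of $u_{m_0,k}$ is defined to be $1$ if $m_k=m_0$, and $-1$ otherwise. There are four branches.

1. With probability $1-\varepsilon$, draw $k$ uniformly. Draw $(a,s)$ from $\pi_{m_0}$ if $k$ is the named label, and from $\pi_{m_k}$ otherwise. BB sees $(k,s)$.
2. With probability $\alpha$, draw $k$ uniformly and draw $a$ from $\nu_{m_k}$. BB sees a null signal.
3. With probability $\alpha$, draw $a$ from $\nu_{m_0}$. BB sees the null signal.
4. With probability $\delta$, run $D$ as for type $m_0$. To pay the material utility (1), start from an even lottery between the best and worst alternatives of type $m_0$ and tilt it by the required amount.

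Branch 4 is feasible for large $N$, because the size of $D$ tends to zero. Fix such an $N$, and then a mesh fine enough for Lemma 1 to apply to all the switches. Consider any equilibrium.

*Step 1: the main report is true.* Replace a false $m_0$ by the true type, keeping $m_1,\dots,m_N$ and choosing any levels. Whatever the perceptions, this gains at least $\alpha\Delta$ in branch 3 and leaves branch 2 unchanged. It loses at most $\delta B$ in branch 4. It loses at most $2B/N$ in branch 1, where at most two labels are affected. The net gain is positive.

So $D$ is run exactly as in Section 3, and the guarantees of the switches hold. Moreover, $x_{u_{t,k}}=1-2\Pr[m_k\ne t\mid t]$.

*Step 2: at each label $k$, either no type lies, or some type lies with probability at least $\theta$.* Suppose every type lies at $k$ with probability below $\theta$. Then (7) applies to the posteriors at the signals $(k,s)$. Replace a false $m_k$ by the truth. This gains at least $\alpha\Delta/N$ in branch 2. By (7) and incentive compatibility, it loses at most $\alpha\Delta/(2N)$ in branch 1. By (2), it loses at most $4B\eta/(N\beta(t))<\alpha\Delta/(2N)$ in branch 4. So no type lies at $k$.

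*Step 3: there are no lies.* Otherwise let $k$ be the first label at which some type lies with positive probability. By Step 2, $x\in E_k$. So the force on $y_{t,j}$ has the sign of the $j$-th digit of $k$, and its magnitude exceeds $(2B/N)(1-\eta)>B/N$. Correcting a wrong digit therefore gains more than $2B/N$ in branch 4, and it loses at most $2B/N$ in branch 1. Hence every type names $k$ with probability one.

But then $m_k$ has no effect in branch 1, and the replacement in Step 2 is again strictly profitable. This is a contradiction. All reports are therefore true, and branch 1 gives the conclusion. ∎

In Example 1, full separation is incentive compatible for every $K$, and Proposition 1(a) applies. This proves the claim made there about Alice. More generally, full revelation with alternatives $a_t$ can be forced, under the hypotheses of the theorem, whenever $v(t,a_t)-v(t,a_{t'})\ge w_t(e_t)-w_t(e_{t'})$ for all $t,t'$. The theorem also lets a benevolent platform force the DM's best incentive-compatible outcome.

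### 4.3 Privacy and welfare

A potential with positive weights limits the harm that can be done in all equilibria at once.

**Proposition 3.** *If $w$ has a potential with positive weights $\lambda$, then every noisy perception game has an equilibrium that maximizes $\sum_t\lambda_t\beta(t)\,\sigma_t\cdot U_t$ over all strategies, with perceptions given by Bayes' rule.*

**Proof.** The potential has a bounded gradient, so it extends continuously to the closed orthant. Normalize $\Phi(0)=0$. Integrating along rays gives $\Phi(z)=\sum_t\lambda_tz_tw_t(z)$. The objective is therefore the function $\Psi$ of Theorem 1, without prices.

In the perturbed game of Remark 1, the first-order conditions at a maximizer of $\Psi$ are, by (4), the equilibrium conditions. As the noise vanishes, $\Psi$ converges uniformly. A limit point of these maximizers is thus both a maximizer and an equilibrium. ∎

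**Example 2.** *In Example 1, let $\varphi(\mu)=K\big(2(2\mu-1)^2-(2\mu-1)^4\big)$, and replace Alice's cost by*
$$w_\ell=\varphi+(1-\mu)\varphi',\qquad w_r=\varphi-\mu\varphi'.$$
*The old and new costs agree at $\mu=0,\frac12,1$, so pooling and separation are still equilibria when the blog is observed. But now $|z|\,\varphi(z_\ell/|z|)$ is a potential with unit weights. In any mechanism, pooling on one message gives ex-ante utility $\frac12$. By Proposition 3, some equilibrium gives at least that much. Alice's ex-ante cost is $\mathbb E\,\varphi(\mu)$ and $\varphi\ge0$, so in this equilibrium she is fully exposed with probability at most $1/(2K)$.*

So the no-potential hypothesis cannot be dropped from Theorem 2.

## 5 Concluding Remarks

A perception equilibrium is a fixed point among the types of one person. Under a potential, the equilibrium conditions are first-order conditions of a single function, and some classical demand theory survives. Otherwise, knowing the privacy preference exactly says nothing about how demand responds to small price changes, unless one also knows the DM's other options and how they are observed.

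**The range of prices.** Some bound on $\bar p$ is necessary in Theorem 1(ii). With one good, suppose a type sometimes buys at $p'$ and sometimes abstains at $p$. Adding his two incentive constraints gives $p'-p\le2(\max w_t-\min w_t)$. On the other hand, multiplying $w$ by a positive constant allows $\bar p$ to be multiplied by the same constant. So the range can be as wide as one likes if privacy matters enough.

**What the platform needs.** The mechanisms of Theorem 2 are large, are tailored to $\beta$, $v$ and $w$, and rely on exact equilibrium play. The platform must commit to its rule and keep the messages from BB, and the DM has no option to stay out. We have also not determined which costs *with* a potential satisfy the conclusion of Theorem 2.

# Appendix

## A Proof of Proposition 1

We first prove a local form of (a). Suppose that $w_t=b_t+a_tc$ on an open convex cone $O\subseteq Z$, where the $b_t$ are constants, all $a_t\ne0$, and $c$ is nonconstant on $O$. Suppose $\Phi$ is a potential. Then $\Phi-\sum_t\lambda_tb_tz_t$ has gradient $c(z)\nu$ on $O$, where $\nu=(\lambda_ta_t)_t\ne0$. So it is a function of $\nu\cdot z$, and hence so is $c$. Being constant on rays, $c$ depends only on the sign of $\nu\cdot z$. By continuity it is constant, a contradiction.

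This proves (a). It also proves density, since any cost can be changed slightly so that, on a small ball, it equals a constant vector plus a small common bump.

For openness, let $w^n\to w$ uniformly, where $w^n$ has a potential $\Phi^n$ with weights $\lambda^n$. Normalize $\|\lambda^n\|=1$ and $\Phi^n(\beta)=0$. Along a subsequence, $\lambda^n\to\lambda\neq0$ and the gradients converge uniformly. So $\Phi^n$ converges to a potential for $w$.

For (b), equality of the mixed partial derivatives of a potential gives
$$\lambda_t\,a\,g_t'(a)=\lambda_{t'}\,b\,g_{t'}'(b)$$
whenever $t\ne t'$, $a,b>0$ and $a+b<1$. So $ag'_t(a)$ is constant, and $g_t$ is an affine function of $\log a$. It is then constant or unbounded, contrary to Assumption 1. ∎

## B Proof of Proposition 2

Call a square matrix $H$, indexed by a set $P$ of variables, *realizable* if the conclusion of Proposition 2 holds for $G(x)=-Hx$ and every $\eta>0$. Constant forces are supplied by the numbers $b_i$. So we must show that every matrix is realizable, whoever owns its variables. Realizable matrices are closed under sums, positive multiples and limits.

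A *P-matrix* is a square matrix whose principal minors are all positive. By Fiedler and Pták (1962), $H$ is a P-matrix if and only if for every $d\ne0$ there is $i$ with $d_i(Hd)_i>0$. By compactness, there is then $c>0$ with
$$\max_id_i(Hd)_i\ge c\|d\|_\infty^2\qquad\text{for all }d.\tag{8}$$

**Claim 1.** *(a) Let $H$ be realizable on $P$. Let $\Gamma$ be a $P\times P'$ matrix with $\Gamma_{ij}=0$ unless $i$ and $j$ have the same owner. Then $\Gamma^\top H\Gamma$ is realizable on $P'$.*

*(b) Let $H$ be realizable on a disjoint union $P\cup Q$. Suppose that $\bar H=H_{QQ}+\kappa\,\mathrm{Id}$ is a P-matrix, where $\kappa\ge0$. Then $H_{PP}-H_{PQ}\bar H^{-1}H_{QP}$ is realizable on $P$.*

**Proof.** (a) After scaling $\Gamma$ down, we may assume that it maps the cube into the cube. In a device for $H$, substitute $x_P=\Gamma x'$ in every $z^s$ and replace $b_P$ by $\Gamma^\top b_P$. The result is a device, because $\Gamma$ respects ownership. Its port forces are $\Gamma^\top F_P$, and its internal forces are unchanged.

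(b) By (a) we may multiply the rows and columns in $P$ by a small positive number, which only rescales the desired matrix. So assume that $x^*=-\bar H^{-1}H_{QP}x_P$ lies in the cube whenever $x_P$ does. Take a device for $H$ with error $\eta$, and make the variables in $Q$ internal, with $\kappa_i=\kappa$.

At a rest point put $d=x^*-x_Q$. For $i\in Q$, the force $F_i$ is within $\eta$ of $(\bar Hd)_i$, and the rest-point condition gives $d_iF_i\le0$. By (8), $\|d\|_\infty\le\eta/c$. So $F_P$ is within $O(\eta)$ of $-H_{PP}x_P-H_{PQ}x^*$, as required. ∎

We refer to (b) as *eliminating* $Q$. The next claim supplies the raw material.

**Claim 2.** *There is a cost $\tilde w$, smooth on $Z$ and with no potential, whose Jacobian $J(z)=(\partial\tilde w_t/\partial z_{t'})_{t,t'}$ is realizable for every $z\in Z$, with variable $t$ owned by type $t$. No entry of $J$ vanishes identically.*

**Proof.** Write $\circ$ for the coordinatewise product. Let $\rho$ be a smooth probability density supported near $\mathbf 1=(1,\dots,1)$, and put
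$$\tilde w_t(z)=\int y_t\,w_t(y\circ z)\,\rho(y)\,dy.$$
This function is continuous on nonzero mass vectors and constant on rays. The substitution $y'=y\circ z$ shows that it is smooth on $Z$. If the support of $\rho$ is small, then $\tilde w$ is uniformly close to $w$. It then has no potential, by Proposition 1, and each $\tilde w_t$ is nonconstant. By Remark 2, no entry of $J$ vanishes identically.

Fix $z\in Z$ and a small $\theta>0$. A signal with mass vector $y\circ(z+\theta x)$ exerts the force $-\theta y_tw_t(y\circ(z+\theta x))$ on variable $t$. Taking Riemann sums, devices without internal variables approximate the force $-\theta\tilde w(z+\theta x)$ uniformly. Add the constant $\theta\tilde w(z)$, scale by $\theta^{-2}$, and let $\theta\to0$. The limit is $-J(z)x$. ∎

By Claim 1(a), for two variables with owners $t$ and $t'$, possibly equal, and any real $a,a'$, the matrix
$$\begin{pmatrix}a^2J_{tt}(z)&aa'J_{tt'}(z)\\aa'J_{t't}(z)&a'^2J_{t't'}(z)\end{pmatrix}$$
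is realizable. We call it the *link* at $z$ with amplitudes $a,a'$. The absence of a potential is now used twice.

**Claim 3.** *For some type $h$, the $1\times1$ matrix $(-1)$ with owner $h$ is realizable.*

**Proof.** Consider the convex cone generated by the vectors $f\circ(J(z)f)$, for $f\in\mathbb R^T$ and $z\in Z$. Suppose it contains no strictly negative vector. By separation there is a nonzero $\Lambda=\mathrm{diag}(\lambda)$ with $f^\top\Lambda J(z)f\ge0$ for all $f$ and $z$.

Since $\tilde w$ is constant on rays, $J(z)z=0$. Taking $f=z+af'$ with small $a$ of either sign gives $z^\top\Lambda J(z)=0$. But then $\sum_t\lambda_tz_t\tilde w_t(z)$ has partial derivatives $\lambda_t\tilde w_t$. It is a potential, a contradiction.

So some realizable matrix $H=\sum_j\mathrm{diag}(f^j)J(z^j)\,\mathrm{diag}(f^j)$ has $H\mathbf 1$ strictly negative. Choose a small $\kappa>0$ such that $H'=H+\kappa\,\mathrm{Id}$ has no zero principal minor and $H'\mathbf 1$ is still strictly negative. Then $H'$ is not a P-matrix, so it has a negative principal minor.

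Take a minimal index set with a negative minor, and write it as $Q\cup\{h\}$ with $h\notin Q$. Then $H'_{QQ}$ is a P-matrix, or $Q$ is empty. Restrict $H$ to $Q\cup\{h\}$ by Claim 1(a), and eliminate $Q$. This realizes the number
$$\frac{\det H'_{Q\cup\{h\},\,Q\cup\{h\}}}{\det H'_{QQ}}-\kappa<0,$$
where an empty determinant is $1$. ∎

**Claim 4.** *Some nonsymmetric $2\times2$ matrix, with both variables owned by $h$, is realizable.*

The argument is a version of Kolmogorov's cycle criterion for reversible Markov chains.

**Proof.** Take variables $1,2,3,4$ with owners $h,t,t',h$. Link the three consecutive pairs at points $z^1,z^2,z^3$ with unit amplitudes. Eliminate $\{2,3\}$ using a large $\kappa$. The two off-diagonal entries of the result are
$$\frac{J_{ht'}(z^3)\,J_{t't}(z^2)\,J_{th}(z^1)}{\det\bar H}\qquad\text{and}\qquad\frac{J_{ht}(z^1)\,J_{tt'}(z^2)\,J_{t'h}(z^3)}{\det\bar H}.$$

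Suppose they are equal for all choices of $t,t',z^1,z^2,z^3$. For each $t$ pick $\bar z^t$ with $J_{th}(\bar z^t)\ne0$, and put $\lambda_t=J_{ht}(\bar z^t)/J_{th}(\bar z^t)$. Note that $\lambda_h=1$. Taking $z^1=\bar z^t$ and $z^3=\bar z^{t'}$ gives $\lambda_{t'}J_{t't}=\lambda_tJ_{tt'}$ throughout $Z$. Since $Z$ is convex, $(\lambda_t\tilde w_t)_t$ is a gradient, a contradiction. ∎

**Proof of Proposition 2.** By Claims 3 and 1(a), the matrices $-\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$ with owner $h$ are realizable. Add a multiple of one of them to the matrix of Claim 4, so as to cancel its upper right entry. The lower left entry is then nonzero. Rescaling one variable by a real number, we realize, for any $R>0$, a matrix
$$\begin{pmatrix}*&0\\R^2&*\end{pmatrix}\tag{9}$$
with both variables owned by $h$.

Fix types $t,t'$, and points $z,z'$ with $J_{ht}(z)\ne0$ and $J_{t'h}(z')\ne0$. Take variables $1,2,3,4$ with owners $t,h,h,t'$. Let $H$ be the sum of

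- the link between $1$ and $2$ at $z$, with amplitudes $1/R$ and $R/J_{ht}(z)$;
- the matrix (9) on $2$ and $3$; and
- the link between $3$ and $4$ at $z'$, with amplitudes $R/J_{t'h}(z')$ and $1/R$.

Then $H_{21}=H_{43}=1$. The entries $H_{12}=c$ and $H_{34}=c'$ do not depend on $R$, and $H_{11}$ and $H_{44}$ are $O(R^{-2})$.

By Claim 3 we may lower $H_{22}$ and $H_{33}$ to a common value $R-\kappa$ with $\kappa\ge0$. For $Q=\{2,3\}$, the matrix $\bar H=\begin{pmatrix}R&0\\R^2&R\end{pmatrix}$ is then a P-matrix. Eliminating $Q$ gives
$$\begin{pmatrix}H_{11}&0\\0&H_{44}\end{pmatrix}-\begin{pmatrix}c&0\\0&1\end{pmatrix}\begin{pmatrix}1/R&0\\-1&1/R\end{pmatrix}\begin{pmatrix}1&0\\0&c'\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}0&0\\1&0\end{pmatrix}\quad\text{as }R\to\infty.$$

So this one-way matrix is realizable for any two owners. By Claim 1(a), reversing one variable changes its sign, and identifying the two variables when $t=t'$ gives the $1\times1$ matrices $(\pm1)$. Claim 1(a) also lets us pad these with zeros. Every matrix is a nonnegative combination of the resulting matrices. ∎
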